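# Statistical RIP matrices from codes: the sketch length for a given dual distance

Claude

*Autonomous unpublished manuscript*

## I. Introduction: RIP and sketch length

In compressive sampling, a sparse vector $\boldsymbol x\in\mathbb R^N$ has to be reconstructed from its sketch $\Phi\boldsymbol x$, where $\Phi$ is an $m\times N$ matrix with $m\ll N$. Many recovery guarantees rest on the conditioning of the submatrices $\Phi_I$, which consist of the columns $\phi_i$ with $i\in I\subset[N]$.

*Definition 1 (RIP [5]):* The matrix $\Phi$ is $(k,\delta)$-RIP if every $k$-subset $I\subset[N]$ satisfies
$$\|\Phi_I^T\Phi_I-\mathrm{Id}\|\le\delta, \tag{1}$$
where $\|\cdot\|$ is the spectral norm.

Since RIP is difficult to certify, one often requires (1) only for all but an $\epsilon$ proportion of the supports. Mazumdar and Barg [15] obtained this weaker property for every binary code of dual distance greater than $l$, with sketch length of order $l\delta^{-2}k^{2+2/l}\epsilon^{-2/l}$. This is more than quadratic in $k$ for every $l$.

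We show that, for fixed $l$ and $\delta$, the correct order is
$$k+(k^2/\epsilon)^{2/l},$$
and we find the exact constant when the first term dominates. We also show that failure of (1) is governed by the presence of a single pair of strongly correlated columns.

## II. Statistical RIP and dual distance

The following notion originates in [4], [11]. We use the form given in [15].

*Definition 2 (SRIP):* Let $k\le m$. The matrix $\Phi$ is $(k,\delta,\epsilon)$-SRIP if a uniformly random $k$-subset $I$ violates (1) with probability at most $\epsilon$.

An $(m,N)$ code is a set $\mathcal C\subset\{0,1\}^m$ of size $N$, not necessarily linear. Its sampling matrix has columns $m^{-1/2}((-1)^{c_1},\dots,(-1)^{c_m})^T$, $c\in\mathcal C$.

The dual distance satisfies $d^\perp(\mathcal C)>l$ exactly when any $l$ coordinates of a uniformly random codeword are independent fair bits [13, Ch. 5]. For the whole space we put $d^\perp=\infty$.

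Let $A_w$ be the average number of codewords at Hamming distance $w$ from a codeword. The expected number of pairs $\{i,j\}\subset I$ with $|\phi_i^T\phi_j|>u$ is then
$$\Lambda(u)=\binom k2\frac1{N-1}\sum_{w\ge1:\ |m-2w|>um}A_w .$$

*Definition 3:* Let $m^*(k,\delta,\epsilon,l)$ be the least integer $m_0\ge k$ such that every code with length $m\ge m_0$ and $d^\perp>l$ gives a $(k,\delta,\epsilon)$-SRIP matrix.

Throughout, $k\ge2$ and $l\ge2$ is even.

## III. Earlier estimates

Our starting point is Theorem 2 of [15].

*Theorem 1 ([15]):* If $d^\perp(\mathcal C)>l$, $m$ is sufficiently large, and $m\ge 2lk^{2+2/l}/(\delta^2e\,\epsilon^{2/l})$, then $\Phi$ is $(k,\delta,\epsilon)$-SRIP.

A nonasymptotic version with the same growth in $k$ appears in [1]. Shorter sketches are obtained in [2], [20], [21] under the additional assumption that the coherence $\mu=\max_{i\ne j}|\phi_i^T\phi_j|$ tends to zero. Dual distance does not imply this. For linear codes, $d^\perp\ge5$ gives the Marchenko–Pastur law [22], which does not bound the extreme eigenvalues.

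The closest earlier results concern matrices with independent columns.

- Guédon, Litvak, Pajor and Tomczak-Jaegermann [10, Thm. 2.1] assume more than four moments of the one-dimensional marginals. For a code with fixed $l\ge6$ and $\delta$, and with $m$ at least a large multiple of $k$, their bound on the failure probability is at best of order $(k^2m^{-l/2})^{1/2}$.
- Tikhomirov [19] bounds the norm of such matrices, up to a constant factor, under fewer moments.
- Chafaï and Tikhomirov [6] find the limit of the largest singular value under a tail condition on projections, without a rate for the probability.
- Finer estimates are known for sub-Gaussian matrices [23], and when all moments of quadratic forms are controlled [7], [8], [12]. A fixed dual distance supplies neither hypothesis.

Below we obtain the failure probability $O(k^2m^{-l/2})$, which cannot be improved. It holds down to the optimal ratio $m/k$, it includes $l=4$, and the dependence of the sketch length on $l$ and $\delta$ is explicit.

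## IV. Optimal statistical RIP from codes

Our main result is the following.

*Theorem 2:* For every $\eta\in(0,1]$ there is a constant $C$, depending only on $\eta$, with the following property. Let $d^\perp(\mathcal C)>l$, $0<\delta\le1$ and $0<\epsilon<1$. If
$$m\ge\max\Big\{\frac{(1+\eta)k}{(\sqrt{1+\delta}-1)^2},\ \frac{Cl}{\delta^2}\Big(\frac{k^2}{\epsilon}\Big)^{2/l}\Big\}, \tag{2}$$
then $\Phi$ is $(k,\delta,\epsilon)$-SRIP.

It follows from a two-sided estimate in terms of the distance distribution of the individual code.

*Theorem 3:* (a) For every $\eta\in(0,1]$ there are $c,C>0$, depending only on $\eta$, with the following property. Let $d^\perp(\mathcal C)>l\ge4$, $0<\theta\le1/2$ and $n:=m\theta^2\ge(1+\eta)k$. Then for $1\le\alpha\le(n/l)^{1/60}$,
$$\Pr\big(\Phi_I\text{ has a singular value outside }[1-\theta,1+\theta]\big)\le\Lambda\Big(\frac{c\theta}\alpha\Big)+\Big(\frac{Cl}n\Big)^{\alpha l}.$$

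(b) For any linear code, (1) fails with probability at least $\Lambda(\delta)/(2+\Lambda(\delta))$.

Both terms in (2) are needed.

*Theorem 4:* Let $0<\delta\le1/2$ and $0<\epsilon\le1/4$.

(a) If $(k^2/\epsilon)^{2/l}\ge512$, then $m^*\ge(k^2/\epsilon)^{2/l}/(256\,\delta)$.

(b) If $\delta$ is fixed and $k\to\infty$, then $\liminf m^*/k\ge(\sqrt{1+\delta}-1)^{-2}$, however $l$ and $\epsilon$ vary.

The second term of (2) exceeds the bound in (a) by a factor $O(l/\delta)$. We leave this gap open, and we do not optimize the constant $C$.

## V. Implications

Theorems 2 and 4, together with $m^*\ge k$, determine the sketch length guaranteed by the dual distance.

*Corollary 1:* Fix $l$ and $\delta\le1/2$. Uniformly in $k\ge2$ and $\epsilon\le1/4$,
$$m^*=\Theta\big(k+(k^2/\epsilon)^{2/l}\big).$$
Moreover, as $k\to\infty$,
$$\frac{m^*}k\to\begin{cases}(\sqrt{1+\delta}-1)^{-2}&\text{if }\epsilon k^{l/2-2}\to\infty,\\ \infty&\text{if }\epsilon k^{l/2-2}\to0.\end{cases}$$

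For dual distance 5, the length $k^{5/2}\delta^{-2}\epsilon^{-1/2}$ of Theorem 1 becomes $O(k\delta^{-2}\epsilon^{-1/2})$. For dual distance 7 and $\epsilon\gg1/k$, every code attains asymptotically the sketch length of a matrix of independent signs.

Theorem 3(a) also shows that a small constant coherence gives any prescribed polynomial failure probability, because $\Lambda(u)=0$ for $u\ge\mu$.

*Corollary 2:* Let $d^\perp(\mathcal C)\ge5$, $0<\delta\le1$, $\theta=\sqrt{1+\delta}-1$ and $n=m\theta^2\ge(1+\eta)k$. If $1\le\alpha\le(n/4)^{1/60}$ and $\mu\le c\theta/\alpha$, then $\Phi$ is $(k,\delta,(4C/n)^{4\alpha})$-SRIP. Here $c,C$ are the constants of Theorem 3.

## VI. A procedure with two barriers

We add the columns one at a time while moving a barrier that bounds the spectrum. This method is due to Batson, Spielman and Srivastava [3], and was applied to random vectors by Srivastava and Vershynin [18]. Move (i) below is a version of the regularity shift of [6]. Moving the spectral parameter to cancel the drift of a resolvent is the method of characteristics; see [17]. A graph of large inner products is used in [19], and the separate treatment of large and small jumps goes back to [9].

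Here we use two barriers. The inner one controls a trace and keeps the spectrum away from the outer one. At the outer barrier we follow the columns that have not yet been added. Their small interactions form martingales, and their large interactions are absorbed by Schur complements.

### A. Setting

Let $\mathcal C,l,\eta,\theta,n,\alpha$ be as in Theorem 3(a), and put $p=l/2\ge2$. Let $X$ be a uniformly random column of $\Phi$. A polynomial in $X$ of degree at most $l$ has the same mean as for independent signs. Khintchine's inequality therefore gives
$$\mathsf E XX^T=\mathrm{Id}/m,\qquad \mathsf E(v^TX)^{2r}\le r!\,(2\|v\|^2/m)^r\quad(1\le r\le p). \tag{3}$$
Likewise, the moment form of the Hanson–Wright inequality [16] gives, for symmetric $B$ and even $r\le p$,
$$\big(\mathsf E|X^TBX-\operatorname{tr}B/m|^r\big)^{1/r}\le C(\sqrt r\,\|B\|_F+r\|B\|)/m. \tag{4}$$

Let $X_1,\dots,X_k$ be independent copies of $X$, and let $H$ be their Gram matrix minus the identity. Fix $s\in\{1,-1\}$ and put
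$$z_*=2\theta+s\theta^2,\qquad \kappa=\eta/100,\qquad c=\kappa/1600.$$

*Proposition 1:* If $n/p$ exceeds a constant depending only on $\eta$, then
$$\Pr\Big(\lambda_{\max}(sH)\ge z_*\ \text{ and }\ \max_{i,j}|H_{ij}|\le c\theta/\alpha\Big)\le\tfrac14(p/n)^{2\alpha p}.$$

The rest of this section proves the proposition. Put
$$\omega=(p/n)^{1/20},\quad g=\omega^2\theta,\quad \sigma=\frac\theta{1+s\theta},\quad \sigma'=(1-2\kappa)\sigma,\quad h=\frac{(1+\kappa)^3}{m\sigma'}.$$
The letter $C$ denotes constants depending only on $\eta$, and $\omega$ is assumed small in terms of $\eta$. We will use
$$\tfrac23\theta\le\sigma\le2\theta,\qquad h\le C\theta/n\le g\le\kappa/8,\qquad k\le n=p\omega^{-20},\qquad \alpha\le\omega^{-1/3}.$$

### B. Two lemmas

Let $\Psi$ be a matrix with unit columns in $\mathbb R^m$, possibly with no columns, and let $H_\Psi=\Psi^T\Psi-\mathrm{Id}$. Call $z\in[\theta,z_*]$ *admissible* if $z\,\mathrm{Id}-sH_\Psi$ is positive definite. For such $z$ define
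$$R(z)=\big((z+s)\mathrm{Id}-s\Psi\Psi^T\big)^{-1},\qquad T(z)=s\,\mathrm{Id}-R(z),\qquad \tau(z)=\operatorname{tr}T(z)/m.$$
On $[\theta,z_*]$ we have $z\le5\theta/2$ and $1/4\le|z+s|=1+sz\le9/4$.

*Lemma 1:* Let $z$ be admissible and let $x$ be a unit vector.

(a) We have $\tau(z)\le10\theta$. If $x^TT(z)x\ge0$, then $\|R(z)x\|^2\le C(1+\theta\|R(z)\|)$.

(b) Every $z'\in(z,z_*]$ is admissible, with $T(z')\succeq T(z)$ and $\|R(z')\|\le\max\{4,1/(z'-z)\}$. Also $\tau'(z)=\|R(z)\|_F^2/m$. If $z'-z\le\kappa/4$, then
$$R(z')^2\preceq(1+\kappa)^2R(z)^2,\qquad T(z')-T(z)\succeq\frac{z'-z}{1+\kappa}R(z')^2.$$

(c) If $x^TT(z)x>0$, then $z$ remains admissible when $x$ is appended to $\Psi$, and $R(z)$ increases by $R(z)xx^TR(z)/(x^TT(z)x)$.

*Proof:* Let $W=\Psi(z\,\mathrm{Id}-sH_\Psi)^{-1}\Psi^T\succeq0$. The matrix inversion lemma gives
$$R(z)=\frac{\mathrm{Id}+sW}{z+s},\qquad T(z)=\frac{z\,\mathrm{Id}-W}{1+sz}.$$
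Hence $\tau(z)\le4z\le10\theta$. If $x^TT(z)x\ge0$, then
$$\|Wx\|^2\le\|W\|\,x^TWx\le z\big(1+\tfrac94\|R(z)\|\big),$$
which proves (a).

The eigenvalues of $R(z)$ are of two kinds. Those of the form $1/(z-s\lambda)$, with $\lambda$ an eigenvalue of $H_\Psi$, are positive and decreasing in $z$, and at $z'$ they are at most $1/(z'-z)$. The others equal $1/(z+s)$. They have constant sign and modulus at most 4, and between $z$ and $z'$ their modulus grows by a factor of at most $1+4(z'-z)$. Together with $T(z')-T(z)=(z'-z)R(z)R(z')$, this proves (b).

When $x$ is appended, the Schur complement of the old block in $z\,\mathrm{Id}-sH_\Psi$ is $z-x^TWx=(1+sz)x^TT(z)x>0$. This gives admissibility. The update in (c) is the Sherman–Morrison formula. ∎

*Lemma 2:* Let $D_1,\dots,D_k$ be an adapted sequence, and let $\mathsf E_j$ denote expectation given the past before time $j$. Suppose that, for a constant $C_1$ depending only on $\eta$,
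$$|D_j|\le C_1g,\qquad \mathsf E_jD_j\le g/n,\qquad \mathsf E_j|D_j|^r\le r!\Big(\frac{C_1\theta}{n\omega^2}\Big)^r\quad(2\le r\le p).$$
Then $\Pr\big(\max_t\sum_{j\le t}D_j>\omega\theta\big)\le e^{2p-p/\omega}$.

*Proof:* Put $\lambda=p/g$, so that $|\lambda D_j|\le C_1p$ and $\lambda\theta/(n\omega^2)=\omega^{16}$. From $e^x\le\sum_{r<p}x^r/r!+|x|^pe^{|x|}/p!$ we get
$$\mathsf E_je^{\lambda D_j}\le1+\frac pn+\sum_{r=2}^p\big(C_1e^{C_1}\omega^{16}\big)^r\le1+\frac{2p}n,$$
because $p/n=\omega^{20}$. Now apply the maximal inequality to the supermartingale $\exp(\lambda\sum_{j\le t}D_j-2pt/n)$, using $k\le n$ and $\lambda\omega\theta=p/\omega$. ∎

### C. The procedure

We maintain a matrix $\Psi$ and an outer barrier $b$ such that the inner barrier $b-g$ is admissible. Initially $\Psi$ is empty and $b=\theta+g$. The functions $R,T,\tau$ always refer to the current $\Psi$. Step $j=1,\dots,k$ is as follows.

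(i) Increase $b$ continuously, if necessary, until $\|R(b-g)\|_F^2\le m/\kappa$.

(ii) Increase $b$ by $h$. Set $b_j=b$, $z_j=b-g$ and $R_j=R(b_j)$.

(iii) Abort if $\tau(z_j)<(1-\kappa)\sigma$. Otherwise call step $j$ *active*.

(iv) Abort if $X_j^TT(b_j)X_j<\sigma'$.

(v) Let $\Delta_j$ be the least $u\in[0,g]$ with $X_j^TT(z_j+u)X_j\ge\sigma'$. Increase $b$ by $\Delta_j$ and append $X_j$ to $\Psi$.

We also abort as soon as $b$ reaches $z_*$. If (v) is not reached, put $\Delta_j=0$.

By Lemma 1, $b-g$ stays admissible. Hence $\lambda_{\max}(sH)<z_*$ whenever all $k$ steps are completed. Parts (i)–(iii) of step $j$ depend only on $X_1,\dots,X_{j-1}$. At an active step, before $X_j$ is appended, Lemma 1(b) gives
$$\|R(z_j+u)\|_F^2\le Cm\qquad(0\le u\le g). \tag{5}$$

*Lemma 3:* Outside an event of probability at most $2e^{Cp-p/\omega}$, the procedure can abort only at (iv).

*Proof:* We first bound $\sum_j\Delta_j$. Condition on a past for which step $j$ is active, and let $0\le u<g$. Since $\tau(z_j+u)\ge\sigma'+\kappa\sigma$, the event $\Delta_j>u$ forces $X_j^TR(z_j+u)X_j$ to exceed its mean by $\kappa\sigma$. By (4) and (5), for even $r\le p$,
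$$\Pr(\Delta_j>u)\le\Big(C\sqrt{\frac rn}+\frac{Cr\|R(z_j+u)\|}{m\theta}\Big)^r.$$

For $r=2$ and $u=0$, the bound $\|R\|\le\|R\|_F$ gives $\Pr(\Delta_j>0)\le C/n$. Now put $\lambda=p/g$ and take $u=r/\lambda$ with $r<p$. Then $\|R(z_j+u)\|\le1/u$, and $\lambda/(m\theta)=\omega^{18}$, so $\Pr(\lambda\Delta_j>r)\le(C\omega^{10})^r$. As $\lambda\Delta_j\le p$,
$$\mathsf E_je^{\lambda\Delta_j}\le1+\frac{Ce^4}n+\sum_{4\le r<p,\ r\text{ even}}e^{r+2}(C\omega^{10})^r\le1+\frac{Cp}n.$$
Therefore $\sum_j\Delta_j\le\omega\theta$, except with probability at most $e^{Cp-p/\omega}$.

Next we follow $\tau(b-g)$, which starts at $\sigma$. During (i) it grows at rate at least $1/\kappa$. During (ii) it gains at least
$$a_j=\frac{(1+\kappa)^2\|R(z_j)\|_F^2}{m^2\sigma'},$$
and $a_j\le C\theta/n$ at an active step. It can decrease only when $X_j$ is appended, and then by at most $\|R(z_j+\Delta_j)X_j\|^2/(m\sigma')$. By Lemma 1(a) and (5), this loss is at most $C\theta/\sqrt n\le g$. By Lemma 1(b), it is therefore at most
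$$\xi_j=\min\Big\{g,\ \frac{(1+\kappa)^2\|R(z_j)X_j\|^2}{m\sigma'}\Big\}.$$

From (3) and Minkowski's inequality, $\mathsf E_j\xi_j\le a_j$ and $\mathsf E_j\xi_j^r\le r!(2a_j)^r$ for $r\le p$. So Lemma 2 applies to $D_j=\xi_j-a_j$, with $D_j=0$ at steps that are not active. Outside its exceptional event, at all times
$$\tau(b-g)\ge\sigma-\omega\theta+\rho/\kappa,$$
where $\rho$ is the total distance covered so far in moves (i). This excludes an abort at (iii). By Lemma 1(a) it also gives $\rho\le10\kappa\theta$.

Outside both exceptional events, using $1+s\theta\ge1/2$, we always have
$$b-\theta\le g+10\kappa\theta+\omega\theta+kh\le\theta(1+s\theta)\Big(24\kappa+\frac{1+6\kappa}{1+\eta}\Big)<\theta(1+s\theta).$$
The right-hand side equals $z_*-\theta$, so $b$ never reaches $z_*$. ∎

### D. Large and small interactions

Call a unit vector $x$ *tame at step $j$* if that step is active and $\|R_jx\|^2\le C_0\omega^{-2}$. Since $\|R_j\|\le1/g$, Lemma 1(a) lets us choose the constant $C_0$ so that, at an active step,
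$$x^TT(b_j)x\ge0\quad\Longrightarrow\quad x\text{ is tame}. \tag{6}$$

For an active step $j$ and $i>j$, write $w_{ji}=X_i^TR_jX_j$. Draw an arc $j\to i$ if $X_j$ and $X_i$ are both tame at step $j$ and $|w_{ji}|>\omega\theta$. Let $K(i)$ consist of $i$ and all vertices from which a directed path leads to $i$.

*Lemma 4:* With probability at least $1-2\omega^{(40\alpha+1)p}$, we have $|K(i)|\le250\alpha$ for all $i$.

*Proof:* For a fixed $v$ with $\|v\|^2\le C_0\omega^{-2}$, (3) gives
$$\Pr(|v^TX|>\omega\theta)\le\pi:=(2C_0\omega^{16})^p.$$
A *pattern* is a vertex-disjoint union of directed paths with two arcs and of stars with at least two arcs, all directed to the center.

We claim that a given pattern with $E$ arcs occurs with probability at most $\pi^E$. Condition on the columns at the centers of its stars, and reveal the other columns in increasing order. Assign each arc of a star to its tail, and each arc of a path to its head. Distinct arcs are assigned to distinct vertices, none of them a center.

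An arc is decided once the column at its assigned vertex is revealed. Just before that, the matrix $R_j$, the column at the other end and the tameness of that column are all known. So the arc has conditional probability at most $\pi$, which proves the claim.

A pattern with $E$ arcs has at most $3E/2$ vertices. There are at most $2^E2^{E/2}\le3^E$ choices for the sizes and types of its components. Since $p\ge2$,
$$3k^{3/2}\pi\le3p^{3/2}\omega^{-30}\pi\le(C\omega)^p\le\omega^{p/2}.$$
Put $L=\lceil80\alpha\rceil+2$. Some pattern with at least $L$ arcs occurs with probability at most $\sum_{E\ge L}\omega^{pE/2}\le2\omega^{(40\alpha+1)p}$.

Finally, $K(i)$ is spanned by a tree directed towards $i$. Any such tree on $V$ vertices contains a pattern with at least $(V-2)/3$ arcs. Indeed, if $V\ge3$, choose a vertex whose subtree has at least three vertices while the subtree of each of its children has at most two. If it has $t\ge2$ children, take their star; the subtree has at most $2t+1\le3t$ vertices. If it has one child, the subtree is a path with two arcs, and we take that path. Delete the subtree and repeat.

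So, if no pattern has $L$ or more arcs, then $|K(i)|\le3L\le250\alpha$. ∎

For $j<\min(a,a')$, if $X_a$ and $X_{a'}$ are both tame at step $j$, define
$$D_j^{aa'}=\frac1{\sigma'}\Big(w_{ja}w_{ja'}\mathbf 1\{|w_{ja}|,|w_{ja'}|\le\omega\theta\}-\frac{X_a^TR_j^2X_{a'}}m\Big).$$
Otherwise put $D_j^{aa'}=0$. The case $a=a'$ is included.

*Lemma 5:* With probability at least $1-2k^2e^{2p-p/\omega}$, we have $|\sum_{j\le t}D_j^{aa'}|\le\omega\theta$ for all $a,a',t$.

*Proof:* Condition on $X_a$ and $X_{a'}$. Tameness, (3) and the Cauchy–Schwarz inequality give $|D_j^{aa'}|\le Cg$ and $\mathsf E_j|D_j^{aa'}|^r\le r!(C\theta/(n\omega^2))^r$ for $r\le p$. Without the indicator the conditional mean would be zero. Hence, when both vectors are tame,
$$|\mathsf E_jD_j^{aa'}|\le\frac{\mathsf E_j\big[|w_{ja}w_{ja'}|(w_{ja}^2+w_{ja'}^2)\big]}{\sigma'\omega^2\theta^2}\le\frac{C\theta}{n^2\omega^6}\le\frac gn.$$
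Apply Lemma 2 to $\pm D_j^{aa'}$ and take a union bound over the pairs. ∎

### E. Proof of Proposition 1

Since $k\le p\omega^{-20}$ and $\alpha\le\omega^{-1/3}$, the exceptional events of Lemmas 3–5 have total probability at most $\frac14\omega^{40\alpha p}=\frac14(p/n)^{2\alpha p}$ for small $\omega$. Assume that none of them occurs and that $\max|H_{ij}|\le c\theta/\alpha$. It remains to show that every active step passes test (iv).

Let $\Gamma^{(j)}$ be the matrix with entries $s\mathbf 1_{a=a'}-X_a^TR(b)X_{a'}$, $a,a'>j$, evaluated at the end of step $j$. For $j=0$ it is evaluated at the start of the procedure. For an active step $j$, let $G^{(j)}$ have entries $s\mathbf 1_{a=a'}-X_a^TR_jX_{a'}$, $a,a'\ge j$. Thus $G^{(j)}_{aa}=X_a^TT(b_j)X_a$.

Lemma 1(b), applied to moves (i) and (ii), gives
$$G^{(j)}\succeq\Gamma^{(j-1)}+\frac1{m\sigma'}\big(X_a^TR_j^2X_{a'}\big)_{a,a'\ge j}\succeq\Gamma^{(j-1)}. \tag{7}$$
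If step $j$ is completed, then $G^{(j)}_{jj}\ge\sigma'$. Applying Lemma 1(c) at $b_j$, and then Lemma 1(b) to the shift by $\Delta_j$, we get
$$\Gamma^{(j)}\succeq\Big(G^{(j)}_{aa'}-\frac{w_{ja}w_{ja'}}{G^{(j)}_{jj}}\Big)_{a,a'>j}. \tag{8}$$
The right-hand side is the Schur complement of the entry $(j,j)$ in $G^{(j)}$.

Let step $i$ be active, so that all earlier steps were completed. Write
$$K=K(i),\qquad K_j=K\cap(j,i],\qquad \nu(j)=|K\cap[1,j]|,\qquad \gamma_\nu=(1-\kappa)\sigma-2\nu|K|\omega\theta.$$
Since $|K|^2\omega\le250^2\omega^{1/3}$, we have $\gamma_\nu\ge\sigma'$ for all $\nu\le|K|$. Also $\nu(j)+1\le|K|$ for $j<i$. We prove by induction on $j=0,\dots,i-1$ that
$$\lambda_{\min}\big(\Gamma^{(j)}|_{K_j}\big)\ge\begin{cases}\gamma_{\nu(j)}&\text{if }j\in K\cup\{0\},\\ \gamma_{\nu(j)+1}&\text{otherwise,}\end{cases} \tag{9}$$
where the bar denotes a principal submatrix.

*Case $j=0$.* With $b=\theta+g$,
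$$\Gamma^{(0)}=\frac b{1+sb}\,\mathrm{Id}-\frac H{b+s}.$$
On $K$, its least eigenvalue is at least $\sigma-4|K|c\theta/\alpha\ge\sigma-1000c\theta\ge(1-\kappa)\sigma$.

*Case $j\in K$.* By (7) and the induction hypothesis, $G^{(j)}\succeq\gamma_{\nu(j)}\mathrm{Id}$ on $K_{j-1}=\{j\}\cup K_j$. The quadratic form of a Schur complement is obtained by minimizing over the eliminated coordinate, so it inherits this positive lower bound. Now use (8).

*Case $j\notin K\cup\{0\}$.* Let $t$ be the last element of $K\cup\{0\}$ before $j$. Take $t<j'\le j$ and $a\in K_j$. The vector $X_a$ is tame at step $j'$, by the induction hypothesis, (7) and (6). So is $X_{j'}$, because it passed test (iv). Since $j'\notin K$, there is no arc $j'\to a$, and hence $|w_{j'a}|\le\omega\theta$.

On $K_j$, inequalities (7) and (8) therefore give
$$\Gamma^{(j')}\succeq\Gamma^{(j'-1)}-\big(D_{j'}^{aa'}\big)_{a,a'}.$$
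Sum over $t<j'\le j$. By Lemma 5, the total subtracted matrix has entries of modulus at most $2\omega\theta$, so its norm is at most $2|K|\omega\theta$. Since $\nu(t)=\nu(j)$, this proves (9).

Taking $j=i-1$ and using (7), we obtain $X_i^TT(b_i)X_i\ge\Gamma^{(i-1)}_{ii}\ge\sigma'$. So the procedure never aborts, and $\lambda_{\max}(sH)<z_*$. ∎

## VII. Proofs of the theorems

*Proof of Theorem 3:* (a) We may assume that $n/l$ is large in terms of $\eta$, since otherwise a suitable $C$ makes the bound at least 1.

The $\binom m2$ products of two distinct coordinates of $X$ are orthogonal functions on $\mathcal C$, so $N\ge\binom m2$. As $k\le m/4$, the vectors $X_1,\dots,X_k$ are distinct with probability at least $1-\binom k2/N\ge1/2$. Conditionally on this, they form a uniformly random $k$-subset of the columns.

A singular value outside $[1-\theta,1+\theta]$ means that $\lambda_{\max}(sH)>2\theta+s\theta^2$ for one of the two signs $s$. By Proposition 1, the probability that this happens for $\Phi_I$, while no pair in $I$ has $|\phi_i^T\phi_j|>c\theta/\alpha$, is at most $(p/n)^{\alpha l}$. Such a pair exists with probability at most $\Lambda(c\theta/\alpha)$.

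(b) Draw $k$ independent uniform codewords. Let $Z$ count the pairs whose difference is nonzero and has weight $w$ with $|m-2w|>\delta m$. Then $\mathsf EZ=(1-1/N)\Lambda(\delta)\ge\Lambda(\delta)/2$. By linearity the differences are pairwise independent, so $\mathsf EZ^2\le\mathsf EZ+(\mathsf EZ)^2$. Hence
$$\Pr(Z>0)\ge\frac{(\mathsf EZ)^2}{\mathsf EZ^2}\ge\frac{\Lambda(\delta)}{2+\Lambda(\delta)},$$
the case $\Lambda(\delta)=0$ being trivial. Complete the set of sampled words at random to a $k$-subset. This subset is uniform, and it violates (1) whenever $Z>0$. ∎

*Proof of Theorem 2:* Conditioning two independent columns to be distinct removes only pairs with inner product 1. It therefore cannot increase the even moments of their inner product.

For $l=2$ this gives $\mathsf E\|\Phi_I^T\Phi_I-\mathrm{Id}\|_F^2\le k^2/m$, and Markov's inequality finishes the proof.

For $l\ge4$, the same observation and (3) give $\Lambda(u)\le\binom k2\big(l/(mu^2)\big)^{l/2}$. Put $\theta=\sqrt{1+\delta}-1$, so that $2\delta/5\le\theta<1/2$. Singular values in $[1-\theta,1+\theta]$ imply (1). Condition (2) gives $n\ge(1+\eta)k$, and a large constant in (2) makes $n/l$ as large as we need. Theorem 3(a) with $\alpha=1$ bounds the failure probability by
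$$\frac{k^2}2\Big(\frac l{c^2n}\Big)^{l/2}+\Big(\frac{Cl}n\Big)^l\le k^2\Big(\frac{C'l}{m\delta^2}\Big)^{l/2},$$
where $C'$ depends only on $\eta$. This is at most $\epsilon$ if the constant in (2) is at least $C'$. ∎

*Proof of Theorem 4:* (a) Put $p=l/2$ and $Q=(k^2/\epsilon)^{1/p}$. Let $q$ be the largest power of 2 with $q^p\le k^2/(128\epsilon)$. Then $q\ge4$ and $q\ge Q/256$.

Let $\mathcal B$ be the dual of the extended BCH code, consisting of the words
$$\Big(c_0+\operatorname{Tr}\sum_{i=1}^pc_ix^{2i-1}\Big)_{x\in\mathbb F_q},\qquad c_0\in\mathbb F_2,\quad c_1,\dots,c_p\in\mathbb F_q.$$
It has at most $2q^p$ words, and its dual distance is at least $l+2$ by the BCH bound [13, Chs. 7 and 9]. Take $m=\lceil q/\delta\rceil-1\ge q+3$ and $\mathcal C=\mathcal B\times\mathbb F_2^{m-q}$. This linear code has the same dual distance as $\mathcal B$.

Consider the nonzero codewords that vanish on the first $q$ coordinates and have weight $w\le(m-q)/2$. They form at least a $1/(8q^p)$ fraction of $\mathcal C$, and they satisfy $m-2w\ge q>\delta m$. Therefore
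$$\Lambda(\delta)\ge\frac{k^2}{32q^p}\ge4\epsilon.$$
If $m\ge k$, Theorem 3(b) shows that (1) fails with probability at least $4\epsilon/(2+4\epsilon)>\epsilon$, so $m^*>m$. If $m<k$, then $m^*>m$ by definition. In both cases $m^*\ge q/\delta\ge Q/(256\delta)$.

(b) Fix $y\in\big((\sqrt{1+\delta}-1)^2,1\big)$, and let $m=\lfloor k/y\rfloor$ and $\mathcal C=\{0,1\}^m$. Independent samples of $k$ columns are distinct with probability tending to 1. By the Marchenko–Pastur theorem [14], the spectral distribution of their Gram matrix converges in probability to a law with support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$.

Since $(1+\sqrt y)^2>1+\delta$, condition (1) fails with probability tending to 1. Thus $\liminf m^*/k\ge1/y$. Letting $y$ decrease to $(\sqrt{1+\delta}-1)^2$ completes the proof. ∎

## References

[1] A. Barg, A. Mazumdar, and R. Wang, "Random subdictionaries and coherence conditions for sparse signal recovery," arXiv:1303.1847.

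[2] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," *IEEE Trans. Inform. Theory*, vol. 61, 2015; arXiv:1506.06345.

[3] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[4] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[5] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[6] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," *Probab. Theory Related Fields*, vol. 170, 2018; arXiv:1509.02231.

[7] G. Chen and X. Lyu, "Tracy–Widom law for sample covariance matrices under quadratic form concentration," arXiv:2610.41416.

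[8] Z. Fan, R. Ma, E. Paquette, and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960.

[9] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, vol. 16, 1971.

[10] O. Guédon, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "On the interval of fluctuation of the singular values of random matrices," *J. Eur. Math. Soc.*, vol. 19, 2017; arXiv:1509.02322.

[11] S. Gurevich and R. Hadani, "The statistical restricted isometry property and the Wigner semicircle distribution of incoherent dictionaries," arXiv:0903.3627.

[12] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440.

[13] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[14] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, 1967.

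[15] A. Mazumdar and A. Barg, "Statistical RIP sampling matrices and robust recovery."

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] P. von Soosten and S. Warzel, "Random characteristics for Wigner matrices," *Electron. Commun. Probab.*, vol. 24, 2019.

[18] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[19] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *Int. Math. Res. Not.*, 2018; arXiv:1606.03557.

[20] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[21] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Acad. Sci. Paris, Ser. I*, vol. 346, 2008.

[22] J. Xia and M. Xiong, "On a question of Babadi and Tarokh," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1307.3741.

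[23] "Sharp tail bounds for the extreme singular values of sub-Gaussian matrices," arXiv:2612.40048.
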